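# Integral Maximum Flow in Continuous-Time Dynamic Merging Networks: A Tight Gap and Matching Conditional Hardness

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Mi and Zhang studied dynamic flows that leave the source at a single instant and never wait. Delays satisfy the FIFO condition, and an integer capacity bounds the amount of flow present on an arc. They claimed that successive shortest paths give an integral flow that is maximum among all real-valued flows. This claim fails, and we determine what can replace it in merging networks, where deleting the source leaves an in-tree. For such networks with $n$ nodes, the worst ratio between the maximum real-valued flow and the maximum integral flow is $\Theta(\log n/\log\log n)$. A randomized polynomial-time algorithm attains this ratio. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm approximates the maximum integral flow within a ratio of smaller order. In terms of the Strahler order $\sigma$ of the tree, the three bounds have order $\sigma/\log\sigma$, and for large fixed $\sigma$ the hardness needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The lower bounds hold with unit capacities and constant delays.**

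*Index Terms*—**Maximum flow problem, continuous-time dynamic capacity network, integrality gap, hardness of approximation, butterfly network.**

## I. Introduction

In transportation and communication networks, a link can often hold only a limited number of vehicles or packets at once. These objects are indivisible, and they compete for a link only if their periods on it overlap. It is therefore natural to ask how many of them can be dispatched together, and how closely this number can be computed.

Dynamic flows go back to Ford and Fulkerson [9], whose capacities bound the rate at which flow enters an arc. Bläsius et al. [3] showed that this problem is weakly NP-hard when capacities depend on time. Melkonian [14] introduced capacities that bound the total amount on an arc and proved NP-hardness. Dressler and Skutella [6] gave an approximation scheme with resource augmentation for real-valued flows in that model. The integral version is strongly NP-hard [13].

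Mi and Zhang [15] combined such capacities with time-varying First In First Out (FIFO) delays, a single departure time and no waiting. Their algorithm augments by integer amounts along shortest residual paths, and their Theorem 14 asserts that the result is a maximum flow. Example 1 below shows that the algorithm can return one unit when $n-3$ units are feasible. The question is then how well any algorithm with integral output can do.

We answer this question for *merging networks*, in which the first arc of a unit determines its entire route. With a single departure time and no waiting, that arc also determines its timetable. Only the amount sent on each route remains to be chosen, so the real-valued problem is a small linear program. Let $\sigma\le 1+\log_2 n$ be the Strahler order of the underlying tree. We prove three matching results.

- For arbitrary FIFO delays and time-varying integer capacities, a real-valued flow can be rounded with a loss factor of $O(\sigma/\log(\sigma+1))$, which is $O(\log n/\log\log n)$. For explicitly given rational data, this takes randomized polynomial time (Theorem 10).
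- A loss of this order is unavoidable, both in $\sigma$ and in $n$, even for a half-integral flow (Theorem 13).
- Even compared with the best *integral* flow, no efficient algorithm improves the order of the ratio (Theorem 14). This assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ for large fixed $\sigma$, and $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$ for the bound in $n$.

Under the latter assumption, we also obtain the approximation threshold for node-disjoint input–output paths in the directed butterfly, and a lower bound for packing points into axis-parallel rectangles (Corollary 15). We know of no earlier superconstant hardness result for these two problems or for merging networks.

The closest methods come from geometric packing. Ene et al. [7] developed the sampling and deletion approach on which our algorithm builds. For points and rectangles they obtained ratio $O(\log n)$, provided that unit capacities may be doubled. Chan and Grant [4] proved APX-hardness for several related problems. Jin et al. [11], sharpening Chen et al. [5], showed that the rectangle Delaunay graph of $n$ random points has independence number $\Theta(n\log\log n/\log n)$. These two papers also gain a factor from local sparsity. Their upper bounds concern all rectangles, whereas our construction uses only a small subfamily and has a different proof. Random requests in butterflies were used for routing lower bounds by Ranade et al. [16].

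Our reduction takes from Hazan et al. [10] the idea of a gadget containing one perfect packing for each label. Random reductions for disjoint paths appear in Andrews et al. [2]. We count independent sets by the method of Kleitman and Winston [12], and combine the count with a random choice in the manner of Alon and Rödl [1]. The main challenge is to fit a gadget with $h$ levels into a tree of size $2^{O(h)}$ while keeping a gap of order $h/\log h$. This rests on a collision inequality for the binary butterfly (Lemma 11).

The rest of the paper is arranged as follows. Section II gives the model, its relation to the butterfly and the quoted results. Section III presents the counterexample and the rounding algorithm. Section IV proves the upper and lower bounds, and Section V concludes.

## II. Problem Formulation and Basic Concepts

### A. The Merging Network and Dynamic Flow

**Definition 1 (Dynamic network [15]).** A dynamic network $G$ is a directed graph with $n$ nodes, a source $v_s$, a sink $v_d$ and a horizon $[0,T]$. No arc enters $v_s$. Each arc $e$ has a continuous delay function $w_e(t)>0$ such that $t+w_e(t)$ is nondecreasing (the FIFO condition). It also has a capacity $c_e(t)$, a step function with positive integer values.

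All flow leaves $v_s$ at a given time $t_s$, never waits, and must reach $v_d$ by time $T$. Flow entering $e$ at time $t$ occupies $e$ during $[t,t+w_e(t)]$. At each time $t$, the amount occupying $e$ must be at most $c_e(t)$.

In statements about running time, delays are piecewise linear and all functions are given explicitly by rational data.

**Definition 2 (Merging network and order).** $G$ is a *merging network* if $G-v_s$ is a tree directed toward $v_d$. A leaf of this tree has *rank* 1. If the largest rank among the children of a node is $r$, the node has rank $r$ when exactly one child attains it, and rank $r+1$ otherwise. The *(Strahler) order* $\sigma$ is the rank of $v_d$.

A node of rank $r$ has at least $2^{r-1}$ leaves in its subtree. Hence $\sigma\le1+\log_2 n$.

Each arc leaving $v_s$ starts a unique path to $v_d$, with a unique timetable. Such a path is a *route* if it arrives by time $T$. Let $\mathcal P$ be the set of routes, $\mathcal P_e$ the set of routes using $e$, and $R_e(t)$ the set of routes occupying $e$ at time $t$.

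**Definition 3 (Feasible flow).** A feasible flow in a merging network is a nonnegative vector $(f_p)_{p\in\mathcal P}$ such that
$$f(R_e(t))\le c_e(t)\quad\text{for all } e \text{ and } t, \tag{1}$$
where $f(S)=\sum_{p\in S}f_p$. Its value is $Val(f)=f(\mathcal P)$. The maximum value is denoted by $\nu^*$, and the maximum over integral flows by $\nu$.

The entry times, exit times and capacity breakpoints of an arc divide $[0,T]$ into polynomially many points and open intervals. Constraint (1) does not change within any of them. Thus a flow of value $\nu^*$ can be found by linear programming.

**Problem 1 (Integral maximum flow in merging networks).** *Given a merging network and a departure time, find an integral feasible flow of value $\nu$.*

A randomized algorithm has *ratio* $\rho$ if it always returns an integral feasible flow and its expected value is at least $\nu/\rho$. Lower bounds for Problem 1 also apply when one further asks for minimum cost, as in [15].

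### B. Butterfly Requests

**Definition 4 (Request).** A *request* of dimension $d$ is a pair $(a,b)\in\{0,1\}^d\times\{0,1\}^d$. For $0\le i\le d$, its *node at level $i$* is the string
$$(b_{\le i},a_{>i})=b_1\cdots b_i\,a_{i+1}\cdots a_d .$$
These nodes form the unique path from input $a$ to output $b$ in the directed butterfly. Two requests *meet* at level $i$ if they have the same node there.

The next lemma lets the tree record the input of a request and the clock record its output.

**Lemma 5.** *Let $\mathcal R$ be a list of requests of dimension $d$, and let $I=\{i_1<\dots<i_s\}$ be a nonempty set of levels. In time polynomial in $|\mathcal R|$ and $2^d$, one can construct a merging network with one route for each request, such that:*

1. *all capacities are 1, and all delays are constant integers at most $4^d$;*
2. *$\sigma\le s+2$ and $2^{d-i_1}\le n\le|\mathcal R|+2^{d+1}+2$;*
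3. *a vector $f\ge0$ is feasible if and only if the requests through each node at a level in $I$ have total weight at most 1.*

*Proof:* Create a node $[j,\alpha]$ for each $1\le j\le s$ and $\alpha\in\{0,1\}^{d-i_j}$. For $j<s$, its outgoing arc leads to $[j+1,\alpha']$, where $\alpha'$ is the suffix of $\alpha$ of length $d-i_{j+1}$. For $j=s$, it leads to $v_d$. In both cases the delay is $4^{d-i_j}$.

For each request $p=(a,b)$, create a node $u_p$ and an arc $(v_s,u_p)$ of delay 1. Add an arc from $u_p$ to $[1,a_{>i_1}]$ of delay $1+\tau(b)$, where
$$\tau(b)=2\sum_{l=1}^d b_l4^{d-l}.$$
Put $t_s=0$ and $T=4^{d+1}$, so that every path arrives in time. The tree has height at most $s+1$, and properties 1 and 2 follow.

The route of $p$ reaches $[j,a_{>i_j}]$ at time $\tau(b)$ plus a number that depends only on $j$. If $b_{\le i}=b'_{\le i}$, then $|\tau(b)-\tau(b')|<\frac23 4^{d-i}$. Otherwise, the first differing bit gives $|\tau(b)-\tau(b')|>\frac43 4^{d-i}$.

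Hence a set of routes simultaneously occupies an arc leaving layer $j$ exactly when their requests have a common node at level $i_j$. The other arcs impose only $f_p\le1$, which these constraints already imply. ∎

### C. Two Known Results

**Theorem 6 (Shearer [18]).** *Let $\kappa\ge2$. A triangle-free graph with $N$ vertices and average degree at most $\kappa$ has an independent set of size $\Omega(N\log\kappa/\kappa)$. The greedy procedure in the proof finds one in polynomial time.*

A *label cover instance* consists of a bipartite graph $(X,Y,\mathcal E)$, a set of labels, and a set of allowed label pairs for each edge. A labeling of the vertices *satisfies* an edge if it gives its ends an allowed pair.

**Theorem 7 (Feige [8], Raz [17]).** *There is a constant $0<\eta<1$ with the following property. Given a 3-CNF formula $\varphi$ of size $M$ and an integer $r\ge1$, one can construct in time $M^{O(r)}$ a label cover instance whose graph is regular of degree $D=15^r$ and whose label set is $\{0,1\}^{3r}$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $q^{-\eta}$ of the edges, where $q=2^{3r}$.*

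This is the $r$-fold repetition of the clause–variable game for 3SAT-5. To make both degrees equal to 15, one first takes three copies of each clause and five copies of each variable. Copying does not change the value of the game.

## III. Algorithm Scheme

We first explain why the augmenting procedure of [15] must be replaced. We then describe the rounding algorithm. Table I lists the main notations.

**TABLE I: Main notations**

| Symbol | Meaning |
|---|---|
| $\nu,\ \nu^*$ | Maximum integral and real flow values |
| $\sigma$ | Order of the network |
| $R_e(t)$ | Routes occupying $e$ at time $t$ |
| $\mathcal P_z$ | Routes below a node $z$ of the merge tree |
| $Z(p)$ | Nodes of the merge tree at which $p$ is light |
| $\Delta_z(p,p')$ | Flow between $p$ and $p'$ within $\mathcal P_z$ |
| $N_z(p,c)$ | Other routes $p'\in\mathcal P_z$ with $\Delta_z(p,p')\le c$ |

### A. Successive shortest paths on a single road

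**Example 1.** Let all capacities be 1, let $t_s=0$, and let $T$ be large. Take a path $u_{k+1},u_k,\dots,u_0=v_d$, where $(u_j,u_{j-1})$ has delay $2\cdot4^j$. An arc $(v_s,u_{k+1})$ of delay 1 starts a route $p_0$. Let $t_j$ be the time at which $p_0$ reaches $u_j$. For $1\le j\le k$, an arc $(v_s,u_j)$ of delay $t_j+4^j$ starts a route $p_j$.

For $1\le j<j'$, the routes $p_j$ and $p_{j'}$ are at least $3\cdot4^j$ apart in time, while their common arcs have delay at most $2\cdot 4^j$. Therefore $\nu\ge k=n-3$.

Algorithm 3 of [15] first saturates the quickest route $p_0$. Any further path reaches some $u_j$ at time $t_j+4^j$, when the outgoing arc is occupied. The reverse arc $(u_j,u_{j+1})$ has finite residual delay only at time $t_j$. Thus the algorithm stops with value 1, contrary to [15, Theorem 14].

### B. The route order and the merge tree

**Lemma 8.** *There is a linear order on $\mathcal P$ in which every $R_e(t)$ is an interval of $\mathcal P_e$.*

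*Proof:* Work from the leaves toward $v_d$. Suppose that, for each arc $e$ entering a node $v$, we have a list of $\mathcal P_e$ sorted by entry time into $e$. By FIFO, it is also sorted by arrival time at $v$. Merge these lists by arrival time, preserving the order within each list. This gives the list for the arc leaving $v$.

The list obtained at $v_d$ extends all earlier lists. Along its restriction to $\mathcal P_e$, both entry and exit times are nondecreasing. The routes that enter by time $t$ form a prefix, and those that leave at time $t$ or later form a suffix. Their intersection is $R_e(t)$. ∎

Next we build a binary *merge tree* whose leaves are the routes, again working toward $v_d$. The routes through a network node $v$ form groups according to their entering arcs. Sort the nonempty groups by nonincreasing rank of the tail, giving $v_s$ rank 0. Start with the first group and add the others one at a time. Each addition creates a node of the merge tree, and the added group is its *light child*.

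Let $\mathcal P_z$ be the set of routes below $z$. Every nonempty $\mathcal P_e$ is one of these sets. Let $Z(p)$ be the set of nodes whose light child contains $p$. Apart from its first node after $v_s$, a route can be light only where the rank strictly increases. Hence
$$|Z(p)|\le\sigma. \tag{2}$$

Fix a feasible flow $f$. For $p,p'\in\mathcal P_z$, let $\Delta_z(p,p')$ be the total flow on the routes of $\mathcal P_z$ lying between $p$ and $p'$ in the order of Lemma 8, both ends included. Put
$$N_z(p,c)=\{p'\in\mathcal P_z\setminus\{p\}:\Delta_z(p,p')\le c\}.$$

**Lemma 9.** *The function $\Delta_z$ satisfies the triangle inequality, and $f(N_z(p,c))\le2c$. If $S\subseteq R_e(t)$ has lowest common ancestor $z$, then $\Delta_z(p,p')\le c_e(t)$ for all $p,p'\in S$.*

*Proof:* The interval between $p$ and $p''$ is covered by the intervals between $p,p'$ and between $p',p''$. This gives the triangle inequality.

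On either side of $p$, the members of $N_z(p,c)$ lie between $p$ and the farthest such member. They therefore carry at most $c$ on each side.

Finally, $\mathcal P_z\subseteq\mathcal P_e$. By Lemma 8, every route counted in $\Delta_z(p,p')$ belongs to $R_e(t)$, so (1) applies. ∎

### C. The rounding algorithm

Let $\kappa$ be the least integer with $\kappa\ge2$ and $\kappa^2\ge\sigma$, and let $\varepsilon=1/(16\kappa)$.

**Algorithm 1** Find an integral flow

**Input:** a merging network and a departure time. **Output:** an integral feasible flow.

1. Compute a feasible flow $f$ of value $\nu^*$.
2. If the routes with $f_p\ge1$ carry at least half of the value, return $\lfloor f\rfloor$. Otherwise set $f_p=0$ on these routes.
3. Put each route $p$ into a set $Q$ independently with probability $\varepsilon f_p$.
4. Let $Q'$ consist of the routes $p\in Q$ that satisfy both
   - (i) $|Q\cap N_z(p,c)|<c$ for all $z\in Z(p)$ and all integers $c\ge2$;
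   - (ii) $\sum_{z\in Z(p)}|Q\cap N_z(p,1)|\le\kappa/2$.
5. Form a graph $J$ on $Q'$ by joining two routes if both lie in some $R_e(t)$ with $c_e(t)=1$.
6. Find an independent set of $J$ by Theorem 6, and send one unit on each of its routes.

## IV. Correctness and Complexity

### A. The ratio of Algorithm 1

**Theorem 10.** *On every merging network, Algorithm 1 returns an integral feasible flow of expected value*
$$\Omega\!\left(\frac{\log(\sigma+1)}{\sigma}\right)\nu^*.$$
*In particular, $\nu^*=O(\log n/\log\log n)\,\nu$. For explicitly given rational data, the algorithm runs in polynomial time.*

*Proof:* Condition (i) needs checking only for $c\le|\mathcal P|$, so every step takes polynomial time. A flow returned in Step 2 is feasible and has value at least $\nu^*/4$. Suppose now that the algorithm continues, so that $Val(f)\ge\nu^*/2$.

*Feasibility.* Step 6 respects all constraints of capacity 1. Suppose that $c=c_e(t)\ge2$ and that $S=Q'\cap R_e(t)$ has more than $c$ members. Let $z$ be their lowest common ancestor. Some $p\in S$ lies below the light child of $z$. By Lemma 9, $S\setminus\{p\}\subseteq N_z(p,c)$, which contradicts (i).

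*The graph $J$ is sparse.* Consider an edge $pp'$ with lowest common ancestor $z$, where $p$ is below the light child. Lemma 9 gives $p'\in N_z(p,1)$. Charge the edge to $p$. By (ii), each vertex is charged at most $\kappa/2$ times, so the average degree is at most $\kappa$.

*The graph $J$ has no triangle.* Suppose that it has one, and let $z$ be the lowest common ancestor of its three routes. The children of $z$ separate one of them, say $p$, from the other two, $p'$ and $p''$. Lemma 9 gives $\Delta_z(p,p')\le1$ and $\Delta_z(p,p'')\le1$. Thus all three pairwise distances are at most 2. At least one of the three routes is below the light child of $z$, and it violates (i) with $c=2$.

*Many routes survive.* Conditions (i) and (ii) for $p$ are independent of the event $p\in Q$. By Lemma 9,
$$\Pr[|Q\cap N_z(p,c)|\ge c]\le\frac{(2c\varepsilon)^c}{c!}\le(2\mathrm e\varepsilon)^c.$$
By (2), condition (i) therefore fails with probability at most
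$$\sigma\sum_{c\ge2}(2\mathrm e\varepsilon)^c\le2\sigma(2\mathrm e\varepsilon)^2\le\frac{\mathrm e^2}{32}<\frac14.$$
The sum in (ii) has expectation at most $2\sigma\varepsilon\le\kappa/8$. By Markov's inequality, (ii) fails with probability at most $1/4$. Hence
$$\mathbb E|Q'|\ge\frac{\varepsilon}{2}Val(f)\ge\frac{\nu^*}{64\kappa}.$$
Theorem 6 now gives expected value $\Omega(\nu^*\log\kappa/\kappa^2)$, as claimed. The bound in $n$ follows from $\sigma\le1+\log_2n$. ∎

### B. Counting disjoint sets of requests

Both lower bounds use the following graph. Let $k$ divide $h$, and put $H=2^h$ and $q=2^k$. For $\lambda\in\{0,1\}^k$, let $\bar\lambda\in\{0,1\}^h$ consist of $h/k$ copies of $\lambda$.

The vertices of $\Gamma_{h,k}$ are the $qH$ requests $(a,b)$ of dimension $h$ with $a\oplus b=\bar\lambda$ for some $\lambda$. We call $\lambda$ the *label* of the request. Two distinct vertices are adjacent if they meet at one of the levels $1,\dots,h$.

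A vertex is determined by its label and its node at any one level. Thus distinct vertices with the same label never meet. The next lemma shows that every set much larger than one label class spans many edges.

**Lemma 11.** *Every set $U$ of at least $H$ vertices of $\Gamma_{h,k}$ spans at least*
$$\frac{h}{4k^2H}\,|U|^2\ln^2\frac{|U|}{H}$$
*edges.*

*Proof:* Put $\psi(y)=y\ln y$ and $\psi(0)=0$. Since $\ln(1+y)\le\sqrt y$ for $y\ge0$, we have
$$\psi(l+r)-\psi(l)-\psi(r)\le2\sqrt{lr}\qquad(l,r\ge0). \tag{3}$$
For a node $\omega$ at level $i\ge1$, let $U_\omega^0$ and $U_\omega^1$ be the members of $U$ through $\omega$ with $a_i=0$ and $a_i=1$, respectively.

Fix a block of positions $j+1,\dots,j+k$, where $k$ divides $j$. For $j\le i\le j+k$, let $\Pi_i$ be the partition of $U$ according to $(b_{\le j+k},a_{>i})$. These partitions have three properties.

- The classes of $\Pi_j$ are singletons, since the data determine both the label and the node at level $j$.
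- $\Pi_{j+k}$ has at most $H$ classes.
- For $i>j$, the bit $a_i$ splits each $P\in\Pi_i$ into parts $P^0,P^1$, each empty or a class of $\Pi_{i-1}$.

Convexity of $\psi$, followed by telescoping with (3), gives
$$|U|\ln\frac{|U|}H\le\sum_{P\in\Pi_{j+k}}\psi(|P|)\le2\sum_{i=j+1}^{j+k}\ \sum_{P\in\Pi_i}\sqrt{|P^0||P^1|}.$$
All members of a class of $\Pi_i$ have the same node at level $i$. By the Cauchy–Schwarz inequality, the classes belonging to a node $\omega$ contribute at most $\sqrt{|U_\omega^0||U_\omega^1|}$ to the inner sum.

Now sum over the $h/k$ blocks, and apply Cauchy–Schwarz to the $hH$ nodes at levels $1,\dots,h$:
$$\frac hk|U|\ln\frac{|U|}H\le2\sum_\omega\sqrt{|U_\omega^0||U_\omega^1|}\le2\sqrt{hH\sum_\omega|U_\omega^0||U_\omega^1|}.$$
Every pair counted in the last sum is an edge. It is counted only once, because the level of $\omega$ must be the last position at which its two inputs differ. Squaring proves the lemma. ∎

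The argument of Kleitman and Winston [12] turns this into a short description of all independent sets.

**Lemma 12.** *Let $0<\gamma<1$ and $q^\gamma\le K<q$, and put*
$$g=\left\lceil\frac{5H}{\gamma^2h}\ln\frac qK\right\rceil.$$
*One can assign to each vertex set $F$ of $\Gamma_{h,k}$ a set $A(F)$ of at most $KH$ vertices so that every independent set $S$ satisfies*
$$F\subseteq S\subseteq F\cup A(F)$$
*for some $F$ with $|F|\le g$.*

*Proof:* Fix an order of the vertices. Given $S$, start with $F=\emptyset$ and with $A$ equal to the whole vertex set. While $|A|>KH$, take the first vertex $u$ of maximum degree in the graph induced by $A$. If $u\notin S$, delete it from $A$. If $u\in S$, add it to $F$, and delete it and its neighbors from $A$. For independent $S$, the required inclusions hold throughout.

By Lemma 11, the degree of $u$ is at least
$$\frac{\gamma^2(\ln2)^2h}{2H}|A|\ge\frac{\gamma^2h}{5H}|A|.$$
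Each addition to $F$ therefore multiplies $|A|$ by at most $\exp(-\gamma^2h/(5H))$. Initially $|A|=qH$, so there are at most $g$ additions.

Running the procedure on the final set $F$ in place of $S$ produces the same decisions. We may thus define $A(F)$ as the final set $A$ in the run on $F$. ∎

### C. The integrality gap

**Theorem 13.** *For every sufficiently large $h$, there is a merging network with unit capacities, constant integer delays, order at most $h+2$ and at most $2^{h+1}+2$ nodes, with the following properties. Sending $1/2$ on every route is feasible and has value $2^{h-1}$, whereas*
$$\nu=O(2^h\log h/h).$$
*Hence the worst value of $\nu^*/\nu$ is $\Theta(\log n/\log\log n)$ over merging networks with at most $n$ nodes. It is $\Theta(\sigma/\log(\sigma+1))$ over those of order at most $\sigma$.*

*Proof:* For $1\le i\le h$, call $(i,b_{<i},a_{>i})$ the $i$-th *switch* of a request $(a,b)$ of dimension $h$. Give each possible switch an independent uniform bit $\xi$. Call a request *live* if
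$$b_i=a_i\oplus\xi(i,b_{<i},a_{>i})\quad\text{for all }i. \tag{4}$$
Each input $a$ has exactly one live request, so there are $H$ live requests.

Given the $i$-th switch of a live request and its bit $a_i$, equation (4) successively determines $a_{i-1},\dots,a_1$. Thus at most two live requests use any switch.

Apply Lemma 12 with $k=h$, $q=H$, $\gamma=1/2$ and $K=H/h^3$. This is permitted for large $h$ and gives $g=\lceil60H\ln h/h\rceil$. The number of independent sets of size $2g$ in $\Gamma_{h,h}$ is at most
$$\sum_{j=0}^g\frac{(H^2)^j}{j!}\cdot\frac{(H^2/h^3)^{2g-j}}{(2g-j)!}\le\frac{H^{4g}\,2^{2g}}{h^{3g}\,(2g)!}.$$

Consider a set of $2g$ requests, no two of which share a switch. It is independent in $\Gamma_{h,h}$, since meeting at level $i$ implies sharing the $i$-th switch. Its members are all live with probability $2^{-2gh}=H^{-2g}$. Using $(2g)!\ge(2g/\mathrm e)^{2g}$ and $H/g\le h$, the expected number of such live sets is at most
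$$\left(\frac{\mathrm e^2H^2}{g^2h^3}\right)^g\le\left(\frac{\mathrm e^2}{h}\right)^g<1.$$
Fix the bits $\xi$ so that there is no such set.

Replace each live request by $(a_2\cdots a_h,\ b_1\cdots b_{h-1})$, keeping repetitions. Its node at level $i-1$ is the string $(b_{<i},a_{>i})$ of its former $i$-th switch. Apply Lemma 5 with $d=h-1$ and $I=\{0,\dots,h-1\}$.

In the resulting network, the constant vector $1/2$ is feasible and $\nu<2g$. The matching upper bounds on $\nu^*/\nu$ are given by Theorem 10. ∎

### D. Hardness of approximation

Theorem 13 limits guarantees measured against $\nu^*$. We now show that comparing with $\nu$ does not help.

**Theorem 14.** *There is a constant $c_0>0$ such that the following statements hold for Problem 1. They hold even with unit capacities and constant integer delays at most $4n^2$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every sufficiently large fixed $\sigma$, no randomized polynomial-time algorithm has ratio $c_0\sigma/\log\sigma$ on merging networks of order at most $\sigma$.*
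2. *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no randomized polynomial-time algorithm has ratio $c_0\log n/\log\log n$ on all sufficiently large merging networks.*

*Proof:* Let $\varphi$ be a formula of size $M$, and let $h_0$ be a sufficiently large integer. All implied constants below are absolute.

*Step 1: Parameters.* Put $\gamma=\eta/5$, with $\eta$ from Theorem 7. Let $r$ be the least integer with $2^{3r\gamma}\ge h_0^2$, and put
$$k=3r,\quad q=2^k,\quad K=q^\gamma,\quad h=k\lfloor h_0/k\rfloor,\quad H=2^h.$$
Then $h_0/2\le h\le h_0$, $K\ge h^2$ and $q=h^{O(1)}$.

Take the instance $(X,Y,\mathcal E)$ of Theorem 7. If $\varphi$ is unsatisfiable, every labeling satisfies at most a fraction $K^{-5}$ of its edges. Write $N=|X|=|Y|$ and $\ell=\lceil\log_2N\rceil$, and name the vertices on each side by distinct strings of length $\ell$. Put $\Lambda=NH^2$.

*Step 2: The requests.* A *link* is a triple $(xy,\alpha,\beta)$ with $xy\in\mathcal E$, $x\in X$, and $\alpha,\beta\in\{0,1\}^h$. There are $D\Lambda$ links. Select each one independently with probability $\theta$, where $\theta$ is the power of two with $1/(8D)<\theta\le1/(4D)$.

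For each selected link and each allowed pair $(\lambda,\mu)$ of its edge, create the request
$$a=(\alpha\oplus\bar\lambda,\ 0^\ell,\ x,\ \beta),\qquad b=(\alpha,\ y,\ 0^\ell,\ \beta\oplus\bar\mu)$$
of dimension $d=2h+2\ell$. Its path has three parts.

- At levels $0,\dots,h$, the node ends in $(0^\ell,x,\beta)$, and its first $h$ bits follow the vertex $(\alpha\oplus\bar\lambda,\alpha)$ of $\Gamma_{h,k}$. We say that the request uses this vertex in the *left copy* $(x,\beta)$.
- At each of the levels $h,\dots,h+2\ell$, the node determines $\alpha$, $\beta$ and one of $x,y$. It determines $x$ up to level $h+\ell$, and $y$ from that level on.
- At levels $h+2\ell,\dots,d$, the node begins with $(\alpha,y,0^\ell)$, and its last $h$ bits follow the vertex $(\beta,\beta\oplus\bar\mu)$. The request uses this vertex in the *right copy* $(y,\alpha)$.

There are $2NH$ copies in total. Apply Lemma 5 with
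$$I=\{1,\dots,h\}\cup\{h+2\ell+1,\dots,d\}.$$
The network has order at most $2h+2$, and $2^{d-1}\le n\le4^hM^{O(\log h)}$. Its delays are at most $4^d\le4n^2$. The construction takes time $2^{O(h)}M^{O(\log h)}$.

*Step 3: The satisfiable case.* Call a selected link *isolated* if no other selected link with the same $(\alpha,\beta)$ shares its vertex $x$ or its vertex $y$. The expected number of isolated links is at least
$$D\Lambda\theta(1-2D\theta)\ge\Lambda/16.$$
This number is a sum of $H^2$ independent variables in $[0,N]$, one for each $(\alpha,\beta)$. By Hoeffding's inequality, it is at least $\Lambda/32$ except with probability at most $\exp(-H^2/512)$.

Fix a labeling that satisfies all edges. For each isolated link, take the request given by the labels of $x$ and $y$. We claim that no two of these requests meet at any level.

If two meet in the first part, they have the same $x$ and $\beta$, and hence the same label $\lambda$. They then use the same vertex of $\Gamma_{h,k}$, so they also have the same $\alpha$. This contradicts isolation. The last part is symmetric, and a meeting in the middle part contradicts isolation directly. Therefore
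$$\nu\ge\Lambda/32. \tag{5}$$

*Step 4: Profiles.* Apply Lemma 12 with the present $\gamma$ and $K$. Here $g=\Theta(H\ln h/h)$, so $H/h\le g\le H$ for large $h$. Call the sets $F\cup A(F)$ with $|F|\le g$ *containers*. Each has at most $2KH$ vertices, and their number is at most
$$\sum_{j\le g}\binom{qH}{j}\le(\mathrm e qH/g)^g\le(\mathrm e qh)^g=\exp\!\big(O(H\ln^2h/h)\big).$$
A *profile* assigns a container $C_{x,\beta}$ to every left copy and a container $C_{y,\alpha}$ to every right copy. For some constant $c_1>0$, the number of profiles is at most
$$\exp(c_1\Lambda\ln^2h/h). \tag{6}$$
The family of profiles does not depend on which links are selected.

For a fixed profile, define the lists
$$L_{\alpha\beta}(x)=\{\lambda:(\alpha\oplus\bar\lambda,\alpha)\in C_{x,\beta}\},\qquad L_{\alpha\beta}(y)=\{\mu:(\beta,\beta\oplus\bar\mu)\in C_{y,\alpha}\}.$$
The profile *covers* a link $(xy,\alpha,\beta)$ if $L_{\alpha\beta}(x)\times L_{\alpha\beta}(y)$ contains an allowed pair of $xy$.

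Consider an integral feasible flow. In each copy, the vertices used by its requests form an independent set of $\Gamma_{h,k}$. Hence one profile covers all its links. Its requests have distinct links, since two requests of the same link meet at level $h$. Thus $\nu$ is at most the largest number of selected links covered by a single profile.

*Step 5: The unsatisfiable case.* Suppose that $\varphi$ is unsatisfiable, and fix a profile. For each $x$ and $\beta$, the average of $|L_{\alpha\beta}(x)|$ over $\alpha$ is $|C_{x,\beta}|/H\le2K$. The same bound holds for $y$ when we average over $\beta$. By Markov's inequality, at most a fraction $4/K$ of all links have a list longer than $K^2$.

Now fix $(\alpha,\beta)$. Give each vertex an independent uniform label from its list, or an arbitrary label if the list is empty. If a link with this $(\alpha,\beta)$ is covered and both its lists have length at most $K^2$, its edge is satisfied with probability at least $K^{-4}$. No labeling satisfies more than a fraction $K^{-5}$ of the edges, so such links form a fraction at most $1/K$.

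The profile therefore covers at most a fraction $5/K$ of all links. The number of selected links that it covers is binomial, with mean
$$m\le5\theta D\Lambda/K\le2\Lambda/h^2.$$
Put $c_2=c_1+1$ and $s=\lceil c_2\Lambda\ln h/h\rceil$. For large $h$, this number is at least $s$ with probability at most
$$(\mathrm e m/s)^s\le h^{-s}\le\exp(-c_2\Lambda\ln^2h/h).$$
Take a union bound using (6). Except with probability at most $\exp(-\Lambda\ln^2h/h)$, we obtain
$$\nu<c_2\Lambda\ln h/h. \tag{7}$$

*Step 6: Choice of $h_0$.* The ratio between the bounds (5) and (7) is $h/(32c_2\ln h)$. An algorithm of ratio $\rho$ returns at least $\nu/(2\rho)$ with probability at least $1/(2\rho)$. If $\rho\le h/(64c_2\ln h)$, then $O(h)$ independent runs therefore decide satisfiability with bounded error.

For statement 1, take $h_0=\lfloor(\sigma-2)/2\rfloor$. The order is at most $\sigma$, and the reduction takes polynomial time.

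For statement 2, take $h_0=\lceil\log M\log\log M\rceil$. Then $d=\Theta(h)$ and $n=2^{\Theta(h)}=M^{O(\log\log M)}$. Thus $h/\ln h=\Theta(\log n/\log\log n)$, and the whole procedure takes time $M^{O(\log\log M)}$. ∎

**Corollary 15.** *Assume that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.*

1. *Given the directed butterfly of dimension $d$ and a set of input–output requests, consider choosing as many node-disjoint requests as possible. The best ratio of a randomized polynomial-time algorithm is $\Theta(d/\log d)$.*
2. *Given $n$ points and axis-parallel rectangles in total, consider choosing as many points as possible with at most one in each rectangle. For some constant $c>0$, no randomized polynomial-time algorithm has ratio $c\log n/\log\log n$.*

*Proof:* Lemma 5 with all levels, followed by Theorem 10, gives the upper bound in statement 1. This part needs no complexity assumption.

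For the lower bound, use the requests of Theorem 14 with $d=\Theta(h)$. The requests giving (5) are disjoint at every level. The bound (7) remains valid when disjointness is required at more levels.

For statement 2, map each of these requests $(a,b)$ to the point
$$\Big(\sum_l a_l2^{l-1},\ \sum_l b_l2^{d-l}\Big).$$
Fixing $a_{>i}$ restricts the first coordinate to an interval, and fixing $b_{\le i}$ does the same for the second. Hence the requests through a butterfly node are exactly the points in one rectangle. The number of points and rectangles is $2^{\Theta(h)}$, so the same gap applies. ∎

## V. Conclusion

We determined how much of the integral maximum flow claim of [15] can be recovered in merging networks. Integral flows lose a factor of $\Theta(\log n/\log\log n)$ in the worst case, and randomized rounding attains this factor for FIFO delays and time-varying integer capacities. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm has a ratio of smaller order.

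The lower bounds need neither route choice nor time-varying data, and they apply to every class of dynamic networks containing the merging networks. The upper bound is proved only for merging networks and concerns the flow value, not the cost. It remains open whether the tight hardness bound in terms of $n$ follows from $\mathrm P\ne\mathrm{NP}$ alone.
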